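\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}

\title{\bf Bayesian Group Selection via Difference-of-Convex Optimization Can Take Doubly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing the marginal likelihood over prior precisions is a convenient way to select variables in linear regression. Duan (2026) gave conditions under which a difference-of-convex (DC) algorithm finds the global optimum at a linear rate over a compact convex set, and made no claim that the rate is uniform. In this article, we determine how slow the rate can be when predictors in the same group share a precision. We construct regressions with $G$ groups of at most $16$ predictors, $O(G)$ observations, and data from one fixed finite set of rational numbers. The loss has exactly one stationary point, and all conditions of the convergence theorem hold. Yet from a simple initial value, the DC algorithm stays a constant away from the optimal loss for $2^{2^{G/2}}$ iterations, and keeps half of the groups effectively excluded although the optimum includes them. From a thin open set of initial values, which these iterates enter, the same bound holds for every DC decomposition in the precisions, their logarithms, or the variances. Conversely, for rational data of this size, if every stationary point is optimal, then $2^{2^{O(G\log G)}}$ iterations suffice for any fixed accuracy. The worst case is therefore doubly exponential in the number of groups.
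\end{abstract}

\section{Introduction}

A common Bayesian approach to variable selection gives each coefficient a normal prior and lets the data choose its precision. We work with the conjugate model
\[
y\mid\theta,\sigma^2\sim \mathrm N(X\theta,\sigma^2I_n),\qquad
\theta\mid\sigma^2,D\sim \mathrm N(0,\sigma^2D^{-1}),\qquad
\sigma^2\sim\mathrm{IG}(a_0,b_0),
\]
where $X\in\mathbb R^{n\times p}$ and $D=\diag(d_1,\dots,d_p)$. A large $d_j$ effectively removes predictor $j$ \citep{tipping}. Tying precisions together removes predictors in groups \citep{aravkin}.

\citet{duan} wrote the negative log marginal likelihood of $D$ as a difference of convex (DC) functions. Building on \citet{yao}, he proved that the DC algorithm converges linearly to the global optimum under three conditions on the loss. The theorem allows a general compact convex constraint set, which accommodates structured sparsity. Its rate involves a constant obtained by compactness. This leaves a natural question: do the conditions imply any useful bound on the number of iterations?

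In this article, we answer the question for non-overlapping groups, the simplest structure considered there. For bounded rational data, and $n,p$ proportional to the number of groups $G$, consider the problems in which every stationary point is optimal. We show that the worst-case number $T$ of iterations needed for a small fixed accuracy satisfies
\[
G/2\ \le\ \log_2\log_2T\ \le\ C\,G\log G
\]
for large even $G$. The examples meet all three conditions, with local constants that do not depend on $G$. Their entries come from a fixed finite set, so the slowness is not caused by tiny numbers in the input. Once the iteration has stalled, changing the decomposition does not help. The construction rests on one observation: a small block of the grouped marginal likelihood is minimized exactly along a parabola, so a chain of blocks performs repeated squaring.

Three groups of literature are related. First, many iterative methods for this family of likelihoods come with descent or stationarity guarantees \citep{wipf,balaji,ollila}. Those results do not bound the time to global optimality. Second, the DC algorithm has tight worst-case bounds, polynomial in the accuracy, for finding a small gradient of a general DC function \citep{abbas,gratton}. Our loss is one specific statistical objective, and its gradient becomes small long before its value is near the optimum. Lastly, exponential lower bounds are known for the lasso path \citep{mairal} and for Nesterov's Chebyshev--Rosenbrock polynomial \citep{jarre}. The latter is the closest precedent: the polynomial has a unique stationary point, but piecewise linear descent from a given start needs exponentially many segments. Repeated squaring is itself a classical source of doubly exponential behavior in real algebraic geometry \citep{kollar} and semidefinite programming \citep{pataki}. Our contribution is to realize it exactly in a marginal likelihood without creating any other stationary point, in the interior or on the boundary.

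\section{Marginal likelihood and the limits of difference-of-convex optimization}

\subsection{Difference-of-convex algorithm under group constraints}

Integrating out $\theta$ and $\sigma^2$ gives the loss
\[
f(D)=\frac12\log|I_n+XD^{-1}X^\top|
+\Bigl(a_0+\frac n2\Bigr)\log\Bigl\{b_0+\frac12y^\top(I_n+XD^{-1}X^\top)^{-1}y\Bigr\}.
\]
Given a partition $\mathcal G_1,\dots,\mathcal G_G$ of the predictors, let
\[
\mathcal D=\{D:\ a\le d_j\le b\text{ for all }j,\ \ d_j\text{ is constant on each }\mathcal G_g\}.
\]
Throughout, we use the values in the experiments of \citet{duan}: $a_0=b_0=1$, $a=10^{-4}$ and $b=10^4$. We write $u_g$ for the common variance $1/d_j$ in group $g$. A point $D$ is \emph{stationary} if $-\nabla f(D)$ lies in the normal cone $N_{\mathcal D}(D)$. Equivalently, $u$ satisfies the first-order conditions on the box $[1/b,1/a]^G$.

Write $f=\tilde g-h$, where $\tilde g(D)=-\frac12\log|D|$ and $h$ are convex. The DC algorithm is
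\begin{equation}\label{eq:dc}
D^{(t+1)}=\arg\min_{D\in\mathcal D}\ \{\tilde g(D)-\langle\nabla h(D^{(t)}),D\rangle\}.
\end{equation}
The subproblem separates over groups. Writing $P$ for projection, its solution is
\begin{equation}\label{eq:update}
u_g^{(t+1)}=P_{[1/b,1/a]}\Bigl(u_g-\frac{2u_g^2}{|\mathcal G_g|}\frac{\partial f}{\partial u_g}\Bigr)\Big|_{u=u^{(t)}}.
\end{equation}
Up to a constant, the objective in \eqref{eq:dc} majorizes $f$ and touches it at $D^{(t)}$. It is $(2b^2)^{-1}$-strongly convex, so
\begin{equation}\label{eq:descent}
f(D^{(t)})-f(D^{(t+1)})\ \ge\ \frac{a^4}{4b^2}\sum_g|\mathcal G_g|\,\bigl(u_g^{(t+1)}-u_g^{(t)}\bigr)^2 .
\end{equation}

Let $\mathcal S$ be the set of minimizers over $\mathcal D$, and $f^\star$ the minimum. Theorem 2 of \citet{duan} takes $r$ to be a bound on $\|\nabla\tilde g(D^{(t+1)})-\nabla h(D^{(t)})\|_F$ for $t\ge t_0$. It assumes that there are $M_1,M_2,\rho>0$ such that, for all $D\in\mathcal D$ and $U\in N_{\mathcal D}(D)$ with $\|U\|_F\le r$:
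\begin{itemize}
\item[(A1)] $f(D)-f^\star\le M_1\dist(D,\mathcal S)^2$ if $\dist(D,\mathcal S)\le\rho$;
\item[(A2)] $\|\nabla f(D)+U\|_F\ge M_2\dist(D,\mathcal S)$ if $\dist(D,\mathcal S)\le\rho$;
\item[(A3)] $\nabla f(D)+U=0$ only if $D\in\mathcal S$.
\end{itemize}
It concludes that, for some $\mu>0$,
\begin{equation}\label{eq:rate}
f(D^{(t+1)})-f^\star\le(1+\mu)^{-1}\{f(D^{(t)})-f^\star\}\qquad\text{for all }t\ge t_0.
\end{equation}
That theorem and ours concern the iteration \eqref{eq:dc}. Averaging the updated precisions within groups, as also proposed by \citet{duan}, gives a different iteration, which we do not study.

\subsection{Repeated squaring via the marginal likelihood}\label{sec:construction}

We use $G=2m$ groups, with $m\ge3$, arranged in $m$ pairs. For $i=1,\dots,m$, make the affine change of variables
\begin{equation}\label{eq:z}
\gamma_i=\frac{1+99u_{2i-1}}{100},\qquad s_i=u_{2i}-\frac1b,\qquad \beta_i=\kappa_i\gamma_i+s_i .
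\end{equation}
Here $\kappa_i=1$ for $i\ge2$, and $\kappa_1=1+\delta_0$ for a rational constant $\delta_0\in(0,1/10]$ fixed in the proof. Thus $s_i\ge0$, with equality when group $2i$ has precision $b$. Write $z=(\beta_i,\gamma_i)_{i\le m}$ and $\beta_{m+1}=0$, and define
\[
v_i=\frac{\beta_i+\gamma_i}2,\qquad
x_i=\frac{\beta_i-\gamma_i}{\beta_i+\gamma_i},\qquad
h_i=\frac{\beta_i\gamma_i}{v_i}=v_i(1-x_i^2),\qquad
w_i=h_i+\frac{\beta_{i+1}}2 .
\]
These quantities arise from the covariance block
\begin{equation}\label{eq:block}
\Sigma_i(z)=\begin{pmatrix}
v_i+\beta_{i+1}/2&(\beta_i-\gamma_i)/2&0\\
(\beta_i-\gamma_i)/2&v_i&0\\
0&0&v_i
\end{pmatrix},
\end{equation}
in which $w_i$ is the conditional variance of the first coordinate given the second. If the second observation is zero, the normal likelihood of the block depends only on $v_i$ and $w_i$. The other two observations determine their preferred values, which we set to
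\[
(\bar v_i,\bar w_i)=(1,\,3/2)\ \text{ for }i<m,\qquad
(\bar v_m,\bar w_m)=(1+\varepsilon/2,\ 1-\varepsilon),\qquad \varepsilon=1/100 .
\]
Define
\begin{gather*}
L(z)=\sum_{i=1}^m(2\log v_i+\log w_i),\qquad
Q(z)=\sum_{i=1}^m\Bigl(\frac{2\bar v_i}{v_i}+\frac{\bar w_i}{w_i}\Bigr),\\
F(z)=L(z)+403m\log\{400m+Q(z)\}.
\end{gather*}

\begin{lemma}\label{lem:realize}
There is a finite set $\mathcal A\subset\mathbb Q$, depending only on $\delta_0$, with the following property. For all $m\ge3$ and $k\ge1$, there are $X$ and $y$ with entries in $\mathcal A$, with $n=1612km-2$ and $p\le28km$, and a partition into $2m$ groups of sizes between $8k$ and $16k$, such that $f=2kF+\mathrm{const}$ on $\mathcal D$.
\end{lemma}

The mechanism is now visible. If $v_i=v_{i+1}=1$, then $w_i=3/2$ is equivalent to $x_{i+1}=2x_i^2$. The first $m-1$ blocks therefore fit perfectly along the curve
\begin{equation}\label{eq:curve}
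\zeta(x):\qquad v_i=1,\qquad x_i=\tfrac12(2x)^{2^{i-1}},\qquad i=1,\dots,m.
\end{equation}
Only the last block favors a larger $x$, and it sees $x$ only through $x_m$. For small $x$, the loss is constant along this curve up to a doubly exponentially small error. The gradient vanishes at $\zeta(0)=\one$, but that point is infeasible because $\kappa_1>1$.

\subsection{Doubly exponential convergence time}

\begin{theorem}\label{thm:main}
There are absolute constants $\delta_0$ and $m_0$ such that the following hold for the data of Lemma~\ref{lem:realize}, for all $m\ge m_0$ and $k\ge1$.
\begin{enumerate}
\item[(i)] The loss has exactly one stationary point $D^\star$ in $\mathcal D$. It lies in the relative interior, and all its precisions are at most $5$. Conditions (A1)--(A3) hold for every $r>0$, with $M_1,M_2,\rho$ independent of $m$.
\item[(ii)] Start \eqref{eq:dc} with precision $1$ in the odd groups and $b$ in the even groups, or at any feasible point whose vector $u$ is within Euclidean distance $\delta_0$ of this one. Then for all $t\le2^{2^m}$,
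\[
f(D^{(t)})-f^\star\ge10^{-4}k,
\]
and every even group has precision at least $0.9b$.
\end{enumerate}
\end{theorem}

\begin{remark}
The choice $k=1$ gives the example in the abstract. A larger $k$ makes the gap as large as desired. The initial gap is $O(k)$, so \eqref{eq:rate} and part (ii) give $(2^{2^m}-t_0)\log(1+\mu)\le C$. Hence either the warm-up $t_0$ exceeds $\frac12 2^{2^m}$, or $\mu=O(2^{-2^m})$. This applies to any constant for which \eqref{eq:rate} is true, however it is derived.
\end{remark}

\subsection{Extension to other decompositions}

A small gradient alone could be overcome by longer steps. Here long steps are also blocked, because the curve \eqref{eq:curve} bends.

Call a move from $D$ to $D'$ in $\mathcal D$ a \emph{segment step} if $f\le f(D)$ on the line segment between them, drawn in one of three scales: precision, log precision, or variance. Suppose that a surrogate is convex in one of these scales, majorizes $f$ on $\mathcal D$, and equals $f$ at $D$. Any move that does not increase the surrogate is then a segment step. This covers every DC decomposition in these scales, including inexact steps and decompositions chosen anew at each iteration with full knowledge of the problem.

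\begin{theorem}\label{thm:all}
In the setting of Theorem~\ref{thm:main}, there is a nonempty relatively open set $\mathcal U\subset\mathcal D$ such that every sequence of at most $2^{2^m}$ segment steps starting in $\mathcal U$ ends at a point with $f-f^\star\ge10^{-4}k$. The set $\mathcal U$ contains the iterates of Theorem~\ref{thm:main}(ii) for $C2^m\le t\le2^{2^m}$, where $C$ is an absolute constant.
\end{theorem}

\begin{remark}
The set $\mathcal U$ is a tube of doubly exponentially small width around the curve \eqref{eq:curve}. The theorem shows that no other decomposition can rescue the stalled iteration. It does not claim that every decomposition stalls from the initial values of Theorem~\ref{thm:main}.
\end{remark}

\subsection{A doubly exponential upper bound}

Lastly, we show that the example is close to the worst possible.

\begin{theorem}\label{thm:upper}
Suppose that the entries of $X$ and $y$ are fractions with a common denominator, and that this denominator and all numerators are at most $H\ge2$ in absolute value. Suppose that there are $G$ groups and that every stationary point in $\mathcal D$ is a global minimizer. Then, for every integer $J\ge1$ and every initial value, \eqref{eq:dc} reaches $f-f^\star\le1/J$ within
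\[
(HJ)^{(n+p)^{CG}}
\]
iterations, where $C$ is an absolute constant.
\end{theorem}

For fixed $H$ and $J$, and $n,p=O(G)$, this is $2^{2^{O(G\log G)}}$. It matches Theorem~\ref{thm:main} up to a logarithmic factor in the top exponent.

\section{Discussion}

Under group constraints, a unique stationary point with uniformly positive curvature does not make the optimum accessible to the DC algorithm. A useful iteration bound needs a further quantitative assumption away from the optimum. The example also affects stopping rules: the change in loss becomes far smaller than any practical tolerance while half of the groups are still wrongly excluded.

The results are worst-case statements about specially constructed data, and do not describe typical designs. They are also lower bounds for a class of algorithms only, since the optimum of the example can be found by taking $m$ square roots. The construction uses groups to place one variance in several blocks. Whether doubly exponential time can occur when every group is a single predictor is not settled here.

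\begin{thebibliography}{99}
\bibitem[Abbaszadehpeivasti et~al.(2024)]{abbas}
Abbaszadehpeivasti, H., E. de Klerk, and M. Zamani (2024). On the rate of convergence of the difference-of-convex algorithm (DCA). \emph{Journal of Optimization Theory and Applications} 202, 475--496.
\bibitem[Aravkin et~al.(2014)]{aravkin}
Aravkin, A., J. V. Burke, A. Chiuso, and G. Pillonetto (2014). Convex vs non-convex estimators for regression and sparse estimation: the mean squared error properties of ARD and GLasso. \emph{Journal of Machine Learning Research} 15, 217--252.
\bibitem[Balaji et~al.(2026)]{balaji}
Balaji, R., K.-L. Chen, D. Cabric, and B. D. Rao (2026). Sparse Bayesian learning algorithms revisited: from learning majorizers to structured algorithmic learning using neural networks. arXiv:2604.02513.
\bibitem[Duan(2026)]{duan}
Duan, L. L. (2026). Revisiting Bayesian variable selection via optimization. arXiv:2604.21009.
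\bibitem[Gratton and Toint(2026)]{gratton}
Gratton, S. and Ph. L. Toint (2026). Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970.
\bibitem[Jarre(2013)]{jarre}
Jarre, F. (2013). On Nesterov's smooth Chebyshev--Rosenbrock function. \emph{Optimization Methods and Software} 28, 478--484.
\bibitem[Jeronimo et~al.(2013)]{jpt}
Jeronimo, G., D. Perrucci, and E. Tsigaridas (2013). On the minimum of a polynomial function on a basic closed semialgebraic set and applications. \emph{SIAM Journal on Optimization} 23, 241--255.
\bibitem[Koll\'ar(1999)]{kollar}
Koll\'ar, J. (1999). An effective \L ojasiewicz inequality for real polynomials. \emph{Periodica Mathematica Hungarica} 38, 213--221.
\bibitem[Mairal and Yu(2012)]{mairal}
Mairal, J. and B. Yu (2012). Complexity analysis of the lasso regularization path. \emph{International Conference on Machine Learning}.
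\bibitem[Ollila et~al.(2026)]{ollila}
Ollila, E., M. Esfandiari, D. P. Palomar, and X. Wang (2026). Efficient SCA algorithms for sparse Bayesian learning. arXiv:2610.34888.
\bibitem[Pataki and Touzov(2024)]{pataki}
Pataki, G. and A. Touzov (2024). How do exponential size solutions arise in semidefinite programming? \emph{SIAM Journal on Optimization} 34, 977--1005.
\bibitem[Tipping(2001)]{tipping}
Tipping, M. E. (2001). Sparse Bayesian learning and the relevance vector machine. \emph{Journal of Machine Learning Research} 1, 211--244.
\bibitem[Wipf and Nagarajan(2008)]{wipf}
Wipf, D. and S. Nagarajan (2008). A new view of automatic relevance determination. \emph{Advances in Neural Information Processing Systems} 20, 1625--1632.
\bibitem[Yao and Jiang(2023)]{yao}
Yao, C. and X. Jiang (2023). A globally convergent difference-of-convex algorithmic framework and application to log-determinant optimization problems. arXiv preprint.
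\end{thebibliography}

\appendix
\section{Proof}

Below, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $m$, $k$ or $\delta_0$. Vector norms are Euclidean.

\subsection{Proof of Lemma \ref{lem:realize}}

\begin{proof}
Let $\Sigma$ be block diagonal with the blocks \eqref{eq:block}. Then $\Sigma=\sum_i(\beta_iA_i^++\gamma_iA_i^-)$, where $A_i^\pm$ has $i$th block
\[
\frac12\begin{pmatrix}1&\pm1&0\\ \pm1&1&0\\0&0&1\end{pmatrix},
\]
and, for $i\ge2$, $A_i^+$ also has the entry $1/2$ in the top left corner of block $i-1$. By \eqref{eq:z},
\[
\Sigma=V_0+\sum_{g=1}^{2m}u_gV_g,\qquad
V_{2i-1}=\tfrac{99}{100}(\kappa_iA_i^++A_i^-),\qquad V_{2i}=A_i^+ .
\]
For $g\ge1$, the matrix $V_g$ is positive semidefinite with rank between $2$ and $4$, and the two ranks in a pair sum to at most $7$. The matrix $V_0$ is positive definite, since all $\beta_i$ and $\gamma_i$ are positive at $u=0$.

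By Lagrange's four-square theorem, every positive rational $q$ is the squared norm of a rational quaternion. Multiplication by this quaternion is a rational $4\times4$ matrix $O$ with $OO^\top=qI_4$. By symmetric elimination, a rational positive semidefinite matrix $V$ is a sum of $\operatorname{rank}V$ terms $q_le_le_l^\top$, with $q_l>0$ and $e_l$ rational. Placing the matrices $e_l\otimes O_l$ side by side gives a rational $R$ with $4\operatorname{rank}V$ columns and $RR^\top=V\otimes I_4$.

Apply this block by block to obtain $R_gR_g^\top=V_g\otimes I_4$, with $R_0$ square and invertible. Let group $g$ consist of the columns of $R_0^{-1}R_g$. Then
\[
I+XD^{-1}X^\top=R_0^{-1}(\Sigma\otimes I_4)R_0^{-\top}.
\]
Set $y=R_0^{-1}\tilde y$, with a rational $\tilde y$ chosen as follows. In block $i$, the four copies of the first coordinate have squares summing to $4\bar w_i$, those of the second are zero, and those of the third have squares summing to $8\bar v_i$. We have $|\Sigma_i|=v_i^2w_i$ and $[\Sigma_i^{-1}]_{11}=1/w_i$. Hence the log determinant is $4L+\mathrm{const}$ and the quadratic form is $4Q$.

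Finally, take $k$ block diagonal copies of this regression and merge corresponding groups. Append $1600km-2$ observations with all predictors zero and response $1$. Then $n+2=1612km$ and
\[
f=2kL+806km\log(800km+2kQ)+\mathrm{const}=2kF+\mathrm{const}.
\]
There are only three kinds of blocks (first, middle and last), so the entries can be taken from a fixed finite set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The feasible $z$ lie in the cube $[10^{-2},3\cdot10^4]^{2m}$. On this cube $0\le Q\le350m$, so
\[
\tau(z):=\frac{403m}{400m+Q(z)}\in[1/2,2].
\]
Differentiation gives
\begin{equation}\label{eq:derivs}
\nabla F=\nabla L+\tau\nabla Q,\qquad
\nabla^2F=\nabla^2L+\tau\nabla^2Q-\frac{\tau^2}{403m}\nabla Q\,\nabla Q^\top .
\end{equation}
Each summand of $L$ and $Q$ involves at most three variables, and each variable occurs in at most two summands. Thus $\nabla^2L$ and $\nabla^2Q$ are bounded and Lipschitz in operator norm with absolute constants. Also $\|\nabla Q\|=O(\sqrt m)$ and $\|\nabla\tau\|=O(1/\sqrt m)$. It follows that $\nabla^2F$ is bounded and Lipschitz on the cube with absolute constants.

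\medskip\noindent\textbf{1. Removing the noise scale.}
Let $E=L+Q$. Since $v_i$ and $w_i$ are homogeneous of degree one in $z$, we have $\nabla F(z)=\tau^{-1}\nabla E(z/\tau)$ with $\tau=\tau(z)$. Let $z$ be stationary. Then $z/\tau$ is stationary for $E$ on a box
\[
\gamma_{\min}\le\gamma_i\le\gamma_{\max},\qquad 0\le s_i\le s_{\max},
\]
where $\gamma_{\min}<1/40$ and $\gamma_{\max},s_{\max}>3$. In Steps 2--4, all quantities refer to the rescaled point $z/\tau$. Put
\[
\pi_i=\frac{2(v_i-\bar v_i)}{v_i^2},\qquad
\lambda_i=\frac{w_i-\bar w_i}{w_i^2},\qquad \lambda_0=0 .
\]
In the coordinates $(\beta,\gamma)$,
\[
B_i:=2\frac{\partial E}{\partial\beta_i}=\pi_i+\lambda_i\frac{h_i^2}{\beta_i^2}+\lambda_{i-1},\qquad
\Gamma_i:=2\frac{\partial E}{\partial\gamma_i}=\pi_i+\lambda_i\frac{h_i^2}{\gamma_i^2},
\]
so that
\begin{equation}\label{eq:diff}
\Gamma_i-B_i=\lambda_ih_i^2(\gamma_i^{-2}-\beta_i^{-2})-\lambda_{i-1}.
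\end{equation}
In the box coordinates $(s_i,\gamma_i)$, the derivatives of $2E$ are $B_i$ and $\Gamma_i+\kappa_iB_i$. Note that $\beta_i\ge\gamma_i$ for all $i$, and $\beta_1>\gamma_1$.

\medskip\noindent\textbf{2. The outer faces of the box.}
We claim that
\begin{equation}\label{eq:large}
\beta_i\ge5/2\quad\Longrightarrow\quad\lambda_{i-1}<0 .
\end{equation}
Suppose instead that $\beta_i\ge5/2$ and $\lambda_{i-1}\ge0$. Since $w_i\ge h_i$, we have $\lambda_ih_i^2\ge-3/2$. The function $(v-\bar v_i)/v^2$ first increases and then decreases, and $v_i\in[\beta_i/2,\beta_i]$. Therefore
\[
\pi_i\beta_i^2\ge\min\{4\beta_i-8\bar v_i,\ 2(\beta_i-\bar v_i)\}>3/2 .
\]
So $B_i>0$, which forces $s_i=0$. Then $\gamma_i=\beta_i/\kappa_i>9/4$ and $\pi_i\gamma_i^2\ge2(\gamma_i-\bar v_i)/\kappa_i^2>3/2$. Hence $\Gamma_i+\kappa_iB_i>0$, which forces $\gamma_i=\gamma_{\min}$. This contradiction proves \eqref{eq:large}.

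If $\lambda_{i-1}<0$, then $\beta_i<2w_{i-1}<3$. So $\beta_i<3$ for every $i$, and no upper bound of the box is active. Stationarity now reads
\begin{equation}\label{eq:kkt}
\begin{aligned}
B_i&\ge0, &&\text{with equality if }s_i>0,\\
\Gamma_i+\kappa_iB_i&\ge0, &&\text{with equality if }\gamma_i>\gamma_{\min}.
\end{aligned}
\end{equation}
Suppose that $\gamma_i=\gamma_{\min}$, so that $h_i\le2\gamma_i<1/20$. Then $\lambda_i<0$. This is immediate if $i=m$ or $\beta_{i+1}<5/2$, and otherwise follows from \eqref{eq:large}. Consequently,
\begin{equation}\label{eq:sign}
\lambda_i\ge0\quad\Longrightarrow\quad\Gamma_i=-\kappa_iB_i\le0 .
\end{equation}

\medskip\noindent\textbf{3. No $\lambda_i$ is positive.}
First, no index $1\le j<m$ has both $\lambda_j=0$ and $h_j\ge1$. Otherwise take the smallest one. Since $v_j\ge h_j\ge1$, we have $\Gamma_j=\pi_j\ge0$, and \eqref{eq:sign} gives $\pi_j=B_j=0$. Thus $\lambda_{j-1}=0$ and $v_j=h_j=1$, so $\beta_j=\gamma_j=1$. In particular $j\ge2$. But then $h_{j-1}=3/2-\beta_j/2=1$, contradicting minimality.

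Now suppose that $i$ is the smallest index with $\lambda_i>0$. Both terms on the right of \eqref{eq:diff} are nonnegative, while $\Gamma_i\le0\le B_i$. Hence $B_i=\Gamma_i=0$, $\lambda_{i-1}=0$, and $\beta_i=\gamma_i=v_i=h_i$. In particular $i\ge2$ and $\pi_i+\lambda_i=0$. If $i<m$, then $\pi_i<0$ gives $\beta_i<1$. If $i=m$, the equation reads $3v_m=2\bar v_m+\bar w_m=3$, so $\beta_m=1$. In both cases $\lambda_{i-1}=0$ and $h_{i-1}=3/2-\beta_i/2\ge1$, which we have just excluded.

\medskip\noindent\textbf{4. Uniqueness.}
Since all $\lambda_i\le0$ and $B_i\ge0$, we have $\pi_i\ge0$, so $v_i\ge1$ for all $i$. For $i<m$, the inequality $w_i\le3/2$ gives $\beta_{i+1}\le1+2x_i^2$, and hence
\[
x_{i+1}=\beta_{i+1}/v_{i+1}-1\le2x_i^2 .
\]
If some $s_i=0$, then $x_i\le1/21$, and so $x_m\le1/21$. This gives $w_m\ge1-21^{-2}>\bar w_m$, contradicting $\lambda_m\le0$.

Thus all $s_i>0$, and \eqref{eq:kkt} gives $B_i=0$ and $\Gamma_i\ge0$. If $\lambda_{i-1}=0$, then \eqref{eq:diff} and $\beta_i>\gamma_i$ imply $\lambda_i\ge0$, so $\lambda_i=0$. By induction all $\lambda_i$ vanish, and then so do all $\pi_i$.

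We conclude that $v_i=\bar v_i$ and $w_i=\bar w_i$ for all $i$. With $x_i\ge0$, these equations determine a single point $z^\star$:
\[
x_m=\sqrt{1-\bar w_m/\bar v_m}=1/\sqrt{67},\qquad x_i=\sqrt{(\beta_{i+1}-1)/2}\quad(i<m).
\]
The recursion gives $1/10\le x_i\le1/2$ for all $i$, $x_{m-1}\ge1/4$, and $x_i\ge1/3$ for $i\le m-2$.

The original stationary point is $z=\tau z^\star$, so $Q(z)=3m/\tau$. The definition of $\tau$ becomes $400\tau+3=403$, and $\tau=1$. A minimizer exists by compactness, so $z^\star$ is the unique stationary point. At $z^\star$ we have $1/2\le\gamma_i<3$ and $1/5\le s_i<3$. Thus it is at distance at least $c$ from the boundary of the box, and all its precisions are at most $5$. This proves (A3).

\medskip\noindent\textbf{5. Curvature at the optimum.}
View $F$ as a function of $(\log v_i,\log w_i)_{i\le m}$, and let $\alpha=(2,1,\dots,2,1)^\top$. At $z^\star$ the gradient is zero, and the Hessian is
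\[
\diag(\alpha)-\frac{\alpha\alpha^\top}{403m}\ \succeq\ \frac{400}{403}I .
\]
First-order changes in the coordinates satisfy
\[
\dot w_i=(1-x_i^2)\dot v_i-2v_ix_i\dot x_i+\tfrac12\{(1+x_{i+1})\dot v_{i+1}+v_{i+1}\dot x_{i+1}\},
\]
where the last term is absent for $i=m$. So $|\dot x_m|+|\dot x_{m-1}|\le C(\|\dot v\|+\|\dot w\|)$, and for $i\le m-2$,
\[
|\dot x_i|\le\tfrac34|\dot x_{i+1}|+C(|\dot w_i|+|\dot v_i|+|\dot v_{i+1}|).
\]
Hence $\|\dot z\|\le C(\|\dot v\|+\|\dot w\|)$, and $\nabla^2F(z^\star)\succeq cI$.

The map from the group precisions to $z$ acts on each pair separately, and it and its inverse have uniformly bounded derivatives. The Hessian of $f$ along $\mathcal D$ is therefore bounded above and below by positive constants near $D^\star$, with radius and constants independent of $m$. This gives (A1). In the relative interior, every $U\in N_{\mathcal D}(D)$ is orthogonal to the subspace defined by the groups. So $\|\nabla f+U\|_F$ is at least the norm of the gradient along that subspace, which gives (A2). Part (i) is proved.

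\medskip\noindent\textbf{6. The loss near the curve.}
At $z=\one$ we have $Q=3m$ and $\tau=1$. Also $\pi_i=\lambda_i=0$ for $i<m$, and $\lambda_m=-\pi_m=\varepsilon$. Hence $\nabla F(\one)=0$. Since $Q(z^\star)=3m$ as well,
\begin{equation}\label{eq:gap}
F(\one)-F(z^\star)=-\log\{(1+\varepsilon/2)^2(1-\varepsilon)\}\ge\tfrac34\cdot10^{-4}.
\end{equation}

Write a direction as $\dot\beta_i=\nu_i+\xi_i$ and $\dot\gamma_i=\nu_i-\xi_i$, and put
\[
\eta_i=\frac{2\nu_i+\nu_{i+1}+\xi_{i+1}}3,\qquad
S=\sum_{i<m}(2\nu_i^2+\eta_i^2)+3\nu_m^2 .
\]
Here $\eta_i$ is the first-order change in $\log w_i$ at $\one$. Up to third-order terms, the last summand of $E$ is $3\log v_m+3/v_m-\varepsilon x_m^2$. So $\dot z^\top\nabla^2E(\one)\dot z=S-2\varepsilon\xi_m^2$. By the Cauchy--Schwarz inequality,
\[
\langle\nabla Q(\one),\dot z\rangle^2=\Bigl\{\sum_{i<m}(2\nu_i+\eta_i)+3\nu_m\Bigr\}^2\le3mS,
\qquad \sum_{i\ge2}\xi_i^2\le14S .
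\]
If $|\xi_1|\le|\nu_1|$, then $\|\dot z\|^2\le30S$, and \eqref{eq:derivs} gives
\[
\dot z^\top\nabla^2F(\one)\dot z\ge\Bigl(\frac{400}{403}-28\varepsilon\Bigr)S\ge\frac{\|\dot z\|^2}{60}.
\]
Since the Hessian is Lipschitz, we can fix an absolute $\delta\in(0,2^{-17}]$ such that, for these directions, the bound holds with $1/120$ in place of $1/60$ throughout the ball of radius $2\delta$ around $\one$. Set
\[
\omega=2^{-2^{m+3}} .
\]

Let $\|z-\one\|\le\delta$. Put $x=x_1(z)$, $\zeta=\zeta(x)$ and $e=\|z-\zeta\|$. Then
\[
|x|\le\|z-\one\|,\qquad \|\zeta-\one\|\le2|x|,\qquad |x_m(\zeta)|\le(2\delta)^{2^{m-1}}\le\omega .
\]
All $v_i$ and $w_i$ take the same values at $\zeta$ as at $\one$, except that $w_m=1-x_m^2$. So $F(\zeta)=F(\one)+O(\omega^2)$ and $\tau(\zeta)=1+O(\omega^2/m)$. Only the last two entries of $\nabla E(\zeta)$ can be nonzero, and they are smooth functions of $x_m$ that vanish at zero. Since $\nabla F=\nabla E+(\tau-1)\nabla Q$, we obtain $\|\nabla F(\zeta)\|=O(\omega)$.

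The points $z$ and $\zeta$ have the same $x_1$, so the direction $z-\zeta$ satisfies $\xi_1=x\nu_1$. Thus $F$ is strongly convex on the segment between them, and Taylor's theorem gives
\begin{gather}
\|\nabla F(z)\|\le C(e+\omega),\qquad
\langle\nabla F(z),z-\zeta\rangle\ge ce^2-C\omega e,\label{eq:grad}\\
ce^2-C\omega^2\le F(z)-F(\one)\le C(e^2+\omega^2).\label{eq:value}
\end{gather}
If $z$ is feasible, then so is $\zeta$. Indeed, the constraint $s_1\ge0$ depends only on $x_1$, the curve has $x_i\ge0$ for $i\ge2$, and the other constraints are slack near $\one$.

\medskip\noindent\textbf{7. The iterates.}
Let $z_t$ be the iterates and $\ell_t=\|z_{t+1}-z_t\|$. When $\|z_t-\one\|\le\delta$, define $\zeta_t$ and $e_t$ as in Step 6. By \eqref{eq:value}, we can fix $C_0$ so that $\Delta_t=F(z_t)-F(\one)+C_0\omega^2$ satisfies
\[
c(e_t^2+\omega^2)\le\Delta_t\le C(e_t^2+\omega^2).
\]
By Lemma~\ref{lem:realize}, the update \eqref{eq:update} is a projected gradient step for $F$ in $u$. Its step sizes form a diagonal matrix $\Lambda_t$ with entries in $[c,C]$. The map \eqref{eq:z} and its inverse are Lipschitz with absolute constants. So \eqref{eq:grad} and \eqref{eq:descent} give
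\begin{equation}\label{eq:step}
\ell_t\le C\sqrt{\Delta_t},\qquad \ell_t^2\le C(\Delta_t-\Delta_{t+1}).
\end{equation}
The optimality condition of the projection is
\[
\bigl\langle\nabla_uF(u^{(t)})+\Lambda_t^{-1}(u^{(t+1)}-u^{(t)}),\ u'-u^{(t+1)}\bigr\rangle\ge0
\quad\text{for all feasible }u'.
\]
Suppose that also $\|z_{t+1}-\one\|\le\delta$. Take $u'$ corresponding to $\zeta_{t+1}$. Since $\nabla F$ is Lipschitz,
\[
\langle\nabla F(z_{t+1}),z_{t+1}-\zeta_{t+1}\rangle\le C\ell_te_{t+1}.
\]
With \eqref{eq:grad}, this yields $e_{t+1}\le C(\ell_t+\omega)$. Therefore $\Delta_{t+1}\le C(\Delta_t-\Delta_{t+1})+C\omega^2$. As long as $z_0,\dots,z_t$ are within $\delta$ of $\one$, it follows that
\begin{equation}\label{eq:geom}
\Delta_t\le q^t\Delta_0+C\omega^2
\end{equation}
for an absolute constant $q<1$.

The initial values in part (ii) satisfy $\|z_0-\one\|\le4\delta_0$, so $\Delta_0\le C(\delta_0^2+\omega^2)$. Summing the first bound in \eqref{eq:step} gives
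\[
\|z_{t+1}-\one\|\le C\delta_0+C(t+1)\omega .
\]
Choose $\delta_0$ small, and then $m_0$ large. Since $2^{2^m}\omega\to0$, induction gives $\|z_t-\one\|<\delta/8$ for all $t\le2^{2^m}$. For these $t$, \eqref{eq:gap} and \eqref{eq:value} give
\[
f(D^{(t)})-f^\star\ge2k\bigl(\tfrac34\cdot10^{-4}-C\omega^2\bigr)\ge10^{-4}k .
\]
Also $s_i\le\beta_i-\gamma_i\le\delta/4<10^{-5}$, so each even group has precision at least $b/1.1>0.9b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
For a constant $C_1$ to be chosen, let
\[
\mathcal U=\{z\text{ feasible}:\ \|z-\one\|<\delta/8,\ \ F(z)<F(\one)+C_1\omega^2\}.
\]
This set is relatively open. Since $\log(1/\omega)=O(2^m)$, \eqref{eq:geom} shows that it contains $z_t$ for $C2^m\le t\le2^{2^m}$, provided $C_1$ is large enough. Enlarging $m_0$ if necessary, this range of $t$ is nonempty.

A sequence of segment steps from $\mathcal U$ traces a continuous feasible path on which $F<F(\one)+C_1\omega^2$. At every point of the path within $\delta$ of $\one$, \eqref{eq:value} gives $e\le C\omega$. Hence
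\begin{equation}\label{eq:tube}
|v_1-1|\le C\omega,\qquad |w_1-3/2|\le C\omega,\qquad \|z-\one\|\le2x_1+C\omega .
\end{equation}
The path starts with $x_1<\delta/8$. Stop it when it first reaches $x_1=\delta/4$. By the last bound in \eqref{eq:tube}, it cannot leave the ball of radius $\delta$ before then. We show that each segment of the stopped path changes $x_1$ by at most $C\sqrt\omega$.

Suppose that the segment is drawn in the precision or log precision scale. By \eqref{eq:z}, $v_1$ is a constant plus a linear combination of $u_1$ and $u_2$ with coefficients at least $1/2$. In either scale, it is therefore strongly convex in the two corresponding coordinates. Apply the first bound in \eqref{eq:tube} at both ends and the midpoint. These two coordinates then change by at most $C\sqrt\omega$, and so does $x_1$.

Suppose that the segment is drawn in the variance scale. Parametrize it by $[0,1]$, so that $z$ is affine in the parameter. Put $\phi=(\beta_1-\gamma_1)/2$. The quantity $W=\phi'v_1-\phi v_1'$ is constant along the segment, and
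\[
x_1'=W/v_1^2,\qquad w_1''=-2W^2/v_1^3 .
\]
Applying the second bound in \eqref{eq:tube} at both ends and the midpoint gives $W^2\le C\omega$. Again $x_1$ changes by at most $C\sqrt\omega$.

Reaching $x_1=\delta/4$ thus requires at least $c\,\omega^{-1/2}=c\,2^{4\cdot2^m}$ steps. This exceeds $2^{2^m}$ once $m_0$ is large enough. Until then, \eqref{eq:gap} and \eqref{eq:value} give $f-f^\star\ge10^{-4}k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
We use the main theorem of \citet{jpt}. Consider a set in $\mathbb R^\nu$, $\nu\ge2$, defined by $l$ weak polynomial inequalities, and one further polynomial. Suppose that all these polynomials have degree at most an even number $d$, and integer coefficients of absolute value at most $K$. If the minimum of the further polynomial over a compact connected component of the set is nonzero, then its absolute value is at least
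\[
\bigl(2^{4-\nu/2}\max\{K,2\nu+2l\}\,d^\nu\bigr)^{-\nu2^\nu d^\nu}.
\]

Let $\Omega(u)=I_n+XD^{-1}X^\top$. The polynomials
\[
Z(u)=|\Omega(u)|,\qquad Y(u)=2Z(u)+y^\top\operatorname{adj}\{\Omega(u)\}\,y
\]
have degree at most $n$ and are positive on the box. Up to a constant factor, $e^{2f}=Y^{n+2}/Z^{n+1}$. Let $\mathcal T$ be the set of triples $(u,u',u^+)$ of feasible points such that $e^{2f(u)}\ge(1+1/J)e^{2f(u')}$ and
\[
\Bigl(u_g^+-u_g+\frac{2u_g^2}{|\mathcal G_g|}\frac{\partial f}{\partial u_g}(u)\Bigr)(\chi-u_g^+)\ge0
\quad\text{for all }g\text{ and }\chi\in\{1/b,1/a\}.
\]
The last conditions say exactly that $u^+$ is the update \eqref{eq:update} of $u$. After clearing positive denominators, the compact set $\mathcal T\subset\mathbb R^{3G}$ is defined by $O(G)$ inequalities of degree $O(n^2)$. Expanding the determinants bounds their integer coefficients by $(HJ)^{(n+p)^C}$.

The polynomial $\|u^+-u\|^2$ is positive on $\mathcal T$, since a fixed point of \eqref{eq:update} is stationary and hence optimal. The cited bound, applied to each component, gives
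\[
\|u^+-u\|^2\ge(HJ)^{-(n+p)^{CG}}\qquad\text{on }\mathcal T .
\]
Whenever $f(D^{(t)})-f^\star>1/J$, the triple $(u^{(t)},u^\star,u^{(t+1)})$ lies in $\mathcal T$ for any minimizer $u^\star$. By \eqref{eq:descent}, the loss then decreases by at least $c\,(HJ)^{-(n+p)^{CG}}$. On the box we have $0\le f\le Cn\log(npH)$. Dividing and enlarging $C$ proves the theorem.
\end{proof}

\begin{remark}
Counting the line segments needed to follow a narrow curved valley is the approach of \citet{jarre}. There the valley oscillates exponentially often. Here it bends only mildly, and the count comes from its width, which repeated squaring makes doubly exponentially small, as in the polynomial examples of \citet{kollar}. The lower bounds use no results from either paper.
\end{remark}

\end{document}
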